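\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\pf}{\par\noindent\textbf{PROOF. }}
\newcommand{\fin}{\hfill$\blacksquare$\par\medskip}

\title{Attack-resilient Estimation of Generic Discrete-time Switched Nonlinear Systems: The Sharp Sensor Count and Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many sensors a generic discrete-time nonlinear system needs for estimation under attacks. The state lies in a compact box of $\R^n$. At every step, an attacker selects one of finitely many hidden modes, injects a bounded $a$-dimensional signal through an analytic channel, and overwrites any $b$ of the $m$ sensors. Suppose that $m\ge 4a+2b+1$. We prove that, for an open and dense set of drifts and sensor maps, the state and the effect of the attack can be estimated with delay $\lfloor n/(m-2a-2b)\rfloor$ and with an error proportional to the noise. No observability hypothesis, dwell time or initial estimate is required. Both numbers are sharp when the attacker chooses $a\ge1$ out of at least $2a$ linearly independent actuators: with fewer sensors or a shorter delay, estimation fails on a nonempty open set of noise-free systems. A hidden actuator attack therefore costs four sensors, against two for generic linear systems. We also find the sharp count and delay for every additive actuator attack model.
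\end{abstract}

\section{Introduction}
An attacker of a cyber-physical system may falsify measurements, alter control commands and operate switches. The designer must decide how much sensing is enough to keep track of the state in spite of this. For linear systems the answer is a simple count. For nonlinear systems, guarantees usually start from an observability hypothesis, and it is not clear how many sensors make that hypothesis reasonable.

\textbf{Literature review.}
Pasqualetti, D\"orfler and Bullo~\cite{PDB} characterize the unidentifiable attacks on linear systems. Fawzi, Tabuada and Diggavi~\cite{FTD} show that $2a+2b+1$ sensors let almost every linear system tolerate attacks on $a$ actuators and $b$ sensors at fixed unknown locations. Stochastic linear systems are treated in~\cite{Mishra}, and switching attacks on them in~\cite{YZF}.

Our starting point is the work of Kim, Guo, Zhu and Liu~\cite{KGZL}. They estimate the state, the attack vector and the hidden mode of a switched nonlinear stochastic system with a bank of filters designed on a discretized model. Their analysis concerns the filter of the true mode, when that mode is constant and the initial error is small. Their sufficient condition is uniform observability along the estimated trajectory, which, as they point out, cannot be checked in advance. Other nonlinear designs assume redundant observability~\cite{KLS} or the existence of suitable observers for the attack hypotheses~\cite{CSH,KY,Yang}. Martinelli~\cite{Mar} gives a local test for observability under unknown inputs.

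A different tradition proves that observability is typical. Takens~\cite{Tak}, Aeyels~\cite{Aey}, and Sauer, Yorke and Casdagli~\cite{SYC} do so for autonomous systems. The extensions~\cite{AV,GK,SBDH} allow inputs, provided that they are known when the state is reconstructed. The closest result for unknown signals is due to Busvelle and Gauthier~\cite{BG}. They show that identifiability of one unknown function in an uncontrolled continuous-time system is generic exactly when there are at least three outputs. We know of no such theorem for discrete-time systems with unknown inputs, with or without hidden modes and corrupted sensors.

\textbf{Contributions.}
We consider discrete-time systems on a compact box, with bounded actuator attacks. Modes and attack locations may change at every step.
\begin{enumerate}
\item For every analytic attack channel, $4a+2b+1$ sensors suffice for a generic drift and sensor map (Theorem~\ref{th:main}). The count depends neither on the state dimension nor on the number of modes. With delay $\lfloor n/(m-2a-2b)\rfloor$, one estimator has an error linear in the noise, throughout the box and uniformly in time (Theorem~\ref{th:est}).
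\item For every additive channel with $a\ge1$, we find the exact generic sensor count and delay (Theorems~\ref{th:main} and~\ref{th:sharp}). They equal the two numbers above when the attacker chooses $a$ out of at least $2a$ independent actuators.
\item Among all smooth systems $x_{k+1}=F(x_k,d_k)$ with $a$ unknown inputs and $n\ge2a\ge2$, exact reconstruction is generic if and only if $m\ge4a+2b+1$ (Corollary~\ref{cor}). For one unknown input and honest sensors the threshold is five, whereas~\cite{BG} suggests three.
\end{enumerate}
The extra sensors are needed because two trajectories can separate for one step, produce the same output, and merge again. Sharpness has the same meaning as in the embedding theorems: below the threshold there is an open set of failures, although particular systems may need fewer sensors.

Counting dimensions over coincidence patterns is the method of~\cite{Aey,SYC,Tak}, and subanalytic counting is used for identifiability in~\cite{Son}. Pairs that separate and merge are called diamonds in symbolic dynamics~\cite{LM}. The new steps are the count for such pairs under attacks and its extension to arbitrarily close trajectories, which gives a linear error bound at the optimal delay.

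\textbf{Paper organization.}
Section~\ref{sec:ex} shows the obstruction in an example. Section~\ref{sec:prob} states the problem and Section~\ref{sec:des} the estimator. The results are in Section~\ref{sec:an}, their use for mode reduction in Section~\ref{sec:dis}, and the proofs in Section~\ref{sec:pf}.

\textbf{Notations.}
The Euclidean norm is $\|\cdot\|$, and $|y|_{(i)}$ is the $i$th largest absolute entry of $y$. The Jacobian of $g$ is $Dg$, and $h_s$ is the $s$th component of $h$. Time intervals consist of integers.

\section{Motivating example}\label{sec:ex}
Consider a plant with state $x=(\alpha,\beta)$, two actuators and four honest sensors:
\begin{gather*}
x_{k+1}=\tfrac12x_k+G_jd_k,\qquad G_1=(2,2)^T,\quad G_2=(-2,2)^T,\\
h(x)=\big(\alpha^2,\ \alpha^3-\alpha,\ \beta,\ \alpha(\beta-1)\big).
\end{gather*}
One unknown actuator $j$ is attacked, so the linear count asks for three sensors. Moreover, $Dh$ is injective everywhere. Every linearization therefore reveals its state from a single measurement.

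Start from $x_0=0$ and let $d_k$ alternate between $1/2$ and $-1/4$. The state alternates between $0$ and $(1,1)$ if $j=1$, and between $0$ and $(-1,1)$ if $j=2$. Since $h(1,1)=h(-1,1)$, the outputs are identical.

Small changes of the model do not remove the ambiguity. The ranges of $Dh$ at $(1,1)$ and $(-1,1)$ together span $\R^4$, so this is a transverse double point in the sense of Whitney~\cite{Whi}, and it persists. After a small adjustment of $x_0$ and the inputs, two trajectories still separate into the two points and merge at the next step.

We will see that four sensors fail in this way, on an open set of systems, in every dimension $n\ge2$. Five suffice generically, however large $n$ is.

\section{Problem formulation}\label{sec:prob}
\textbf{System model.}
Let $X\subset\R^n$ be a compact box with nonempty interior. While the state is in $X$, it obeys
\begin{equation}\label{sys}
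x_{k+1}=g(x_k)+f_{j_k}(x_k,d_k)+w_k,\qquad y_k=h(x_k)+e_k+v_k.
\end{equation}
The drift $g:X\to\R^n$ and the sensor map $h:X\to\R^m$ are $C^1$, and $w_k,v_k$ are noises. We refer to $(g,h)$ as the system. A state feedback can be included in $g$, and a discretization error in $w_k$.

\textbf{Attack model.}
The mode $j_k$ belongs to a finite set $\M$. As in~\cite{KGZL}, it encodes the switch positions and the attacked actuators. The signal $d_k$ belongs to $\D=[-1,1]^a$. The sensor attack $e_k$ has at most $b$ nonzero entries, of any size and at any locations. The three sequences are otherwise arbitrary and may depend on all the noises.

\begin{assumption}\label{as}
Each $f_j$ is real analytic on a neighborhood of $X\times\D$.
\end{assumption}

The family $(f_j)$ is the \emph{channel}. No rank condition is imposed on it. For example, a line outage in a power network contributes the sinusoidal flow of that line to $f_j$. A control input with finitely many values can be included in the mode.

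The channel is \emph{additive} if $f_j(x,d)=G_jd$ for constant matrices with $\max_j\rank G_j=a$. Define
\begin{equation}\label{r}
r=\begin{cases}\max_{j,j'}\rank\,[G_j\ \ G_{j'}]&\text{for an additive channel,}\\ 2a&\text{otherwise.}\end{cases}
\end{equation}
Thus $a\le r\le2a$. An attacker who chooses $a$ out of $s$ linearly independent actuator directions has $r=\min\{2a,s\}$.

\textbf{Knowledge of the defender.}
The defender knows $X$, $g$, $h$, the channel and $b$, and receives $y_k$. The initial state and the noise level are unknown.

\textbf{Objective.}
The defender wants to estimate $x_k$ and the attack from the outputs up to time $k+\Delta$. We ask for the least $m$, and then the least $\Delta$, for which this is possible for generic $(g,h)$.

\section{Estimator design}\label{sec:des}
\subsection{Preliminaries}
Put $\mu=m-2b$. Two explanations of the same output each reject at most $b$ sensors, so at least $\mu$ sensors are accepted by both.

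\begin{definition}
Let $\eta\ge0$. Two sequences $x_k,x_k'\in X$ on an interval form an \emph{$\eta$-pair} if the following hold.
\begin{enumerate}
\item[(i)] Each satisfies the state equation in~\eqref{sys}, with its own modes and signals and with process noise of norm at most $\eta$.
\item[(ii)] For each $k$ there is a set $S_k$ of $\mu$ sensors such that $|h_s(x_k)-h_s(x'_k)|\le\eta$ for $s\in S_k$.
\end{enumerate}
We write $\rho_k=\|x_k-x_k'\|$. The system is \emph{resilient with memory $L$ and delay $\Delta$} if there is a constant $C$ such that, for all $\eta\ge0$, every $\eta$-pair on $[-L,\Delta]$ has $\rho_0\le C\eta$.
\end{definition}

\subsection{Algorithm statement}
We use a moving-horizon estimator~\cite{RRM} with a trimmed output residual. For $k\ge L+1$, let $I_k=[k-L-1,k+\Delta]$.

\medskip\noindent\textbf{Algorithm 1.} At time $k+\Delta$:
\begin{enumerate}
\item Over all $z_i\in X$, $\hat\jmath_i\in\M$ and $\hat d_i\in\D$, minimize
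\[
J=\max\Big\{\max_{i,i+1\in I_k}\|z_{i+1}-g(z_i)-f_{\hat\jmath_i}(z_i,\hat d_i)\|,\ \ \max_{i\in I_k}|y_i-h(z_i)|_{(b+1)}\Big\}.
\]
\item Return $\hat x_k=z_k$, $\hat e_k=y_k-h(z_k)$, $\hat\jmath_{k-1}$ and $\hat d_{k-1}$.
\end{enumerate}
The cost is continuous on a compact set, so a minimizer exists and can be selected measurably. The problem is nonconvex, and we make no claim about its computational cost.

\section{Analysis}\label{sec:an}
For $m>2a+2b$, define
\begin{equation}\label{delay}
\Delta^*=\Big\lfloor\frac{n+r-2a}{m-2a-2b}\Big\rfloor\le\Big\lfloor\frac{n}{m-2a-2b}\Big\rfloor.
\end{equation}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as} hold, and let $g^\circ,h^\circ$ be analytic near $X$. For Lebesgue almost every pair $(p,q)$ of polynomial maps of degree at most $16n$, the system $(g,h)=(g^\circ+p,h^\circ+q)$ has the following properties.
\begin{enumerate}
\item[(a)] If $m\ge2r+2b+1$, all systems in some $C^1$ neighborhood of $(g,h)$ are resilient with memory $7n$ and delay $\Delta^*$, with a common constant $C$.
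\item[(b)] If $m\ge2a+2b+1$, every $0$-pair has $x_k=x_k'$ at least once in any $4n$ consecutive times.
\end{enumerate}
Consequently, if $m\ge2r+2b+1$, the systems that are resilient with memory $7n$ and delay $\Delta^*$ contain an open and dense subset of $C^\nu(X,\R^{n+m})$, for each $1\le\nu\le\infty$.
\end{theorem}

Since $r\le2a$, the condition $m\ge4a+2b+1$ suffices for every channel. The next theorem converts resilience into a guarantee for the returned estimates. Define their error by
\[
\mathcal E_k=\|\hat x_k-x_k\|+\|\hat e_k-e_k\|+\|f_{\hat\jmath_{k-1}}(x_{k-1},\hat d_{k-1})-f_{j_{k-1}}(x_{k-1},d_{k-1})\|.
\]

\begin{theorem}\label{th:est}
Let Assumption~\ref{as} hold, let $m>2b$, and let the system be resilient with memory $L$ and delay $\Delta$. There is a constant $C'$ such that, under every attack and for every $k\ge L+1$ with $x_i\in X$ on $I_k$, Algorithm~1 satisfies
\[
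\mathcal E_k\le C'\eta_k,\qquad \eta_k=\max_{i\in I_k}\max\{\|w_i\|,\|v_i\|\}.
\]
In particular, if $\mathbb E\|w_i\|^2\le\sigma^2$ and $\mathbb E\|v_i\|^2\le\sigma^2$ for all $i$, then for $\gamma\in(0,1)$,
\[
P\Big(x_i\in X\text{ on }I_k\ \text{ and }\ \mathcal E_k>C'\sigma\sqrt{2(L+\Delta+2)/\gamma}\Big)\le\gamma.
\]
\end{theorem}

\begin{remark}\rm
The estimated mode is correct whenever the true effect $f_{j_{k-1}}(x_{k-1},d_{k-1})$ is farther than $C'\eta_k$ from $f_j(x_{k-1},\D)$ for every other mode $j$. If another mode can produce the same effect, no estimator can separate the two at that step. For additive attacks on $a$ actuators, where any $2a$ or fewer actuator directions are independent, the full actuator attack vector is recovered with error $O(\eta_k)$.
\end{remark}

Neither the counts nor the delay in Theorem~\ref{th:main} can be improved for any additive channel with $a\ge1$.

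\begin{theorem}\label{th:sharp}
Let the channel be additive with $a\ge1$. In each case below, there is a smooth system such that every system close enough to it in the uniform norm has two noise-free attacked trajectories in $X$, with identical outputs and the stated property.
\begin{enumerate}
\item[(a)] If $m\le2r+2b$, both are periodic and they differ at one time in each period.
\item[(b)] If $m\ge2r+2b+1$ and $\Delta^*\ge1$, both are defined for all $k\le\Delta^*$, they agree for $k\le0$, and $x_1\ne x_1'$.
\item[(c)] If $m\le2a+2b$, they are constant and distinct.
\end{enumerate}
\end{theorem}

In case (a), no estimator has an error tending to zero on both trajectories, even if it sees all future outputs. In case (b), no estimator with delay below $\Delta^*$ is exact, even if it sees the whole past.

For $r=2a$ there are thus three regimes. With at most $2a+2b$ sensors, the state can be ambiguous forever. With $2a+2b+1$ to $4a+2b$ sensors, two trajectories of a generic system with the same outputs differ only in short bursts, but on an open set of systems these bursts recur. With more sensors, the ambiguity generically disappears.

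The last result needs no analyticity. Consider all systems $x_{k+1}=F_{j_k}(x_k,d_k)$ with the output in~\eqref{sys}, and give $((F_j)_{j\in\M},h)$ the $C^\nu$ topology, $1\le\nu\le\infty$. The set $\M$ may be a singleton. Call such a system \emph{reconstructible with delay $\Delta$} if, for some $L$, any two noise-free attacked trajectories in $X$ with the same outputs on $[-L,\Delta]$ agree at time $0$.

\begin{corollary}\label{cor}
Let $n\ge2a\ge2$. The systems that are reconstructible with delay $\Delta$ form a residual set if
\[
m\ge4a+2b+1\qquad\text{and}\qquad\Delta\ge\Big\lfloor\frac n{m-2a-2b}\Big\rfloor.
\]
Otherwise they are not dense.
\end{corollary}

Theorem~\ref{th:main} is proved in Section~\ref{pf:main}, and the other results in Sections~\ref{pf:est}--\ref{pf:cor}.

\section{Discussion: Mode reduction for nonlinear systems}\label{sec:dis}
The mode reduction of~\cite{KGZL} replaces many attack supports by a few larger ones. It is restricted there to linear systems, because the observability of the larger modes must be known beforehand.

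For additive channels, Theorems~\ref{th:main} and~\ref{th:sharp} give a generic rule that involves only ranks. The reduced mode set is another additive channel, with its own $a$ and $r$. It preserves generic resilience exactly when $m\ge2r+2b+1$. For example, let $a$ out of $s$ independent actuators be attacked. Merging all actuator modes into one changes $r$ from $\min\{2a,s\}$ to $s$. This costs no sensors if $s\le2a$, and $2(s-2a)$ sensors otherwise. Sensor locations need no modes, since the trimmed residual accounts for them.

\begin{remark}\rm
Genericity of the drift cannot be dropped. If $g$ is the identity and the channel is additive, every state is an equilibrium. Any $\mu$ sensors must then be injective on $X$, which forces $\mu\ge n$. The theorems accordingly do not certify a given structured plant. They also perturb the discrete-time map, not an underlying vector field, and they give no explicit value of $C$.
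\end{remark}

\section{Proofs}\label{sec:pf}
\subsection{Counting equations}
We call a set or map \emph{definable} if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic maps to compact boxes. It is closed under Boolean operations, projections and closure. We use the following standard facts~\cite{vdD,vdDM}.
\begin{enumerate}
\item[(D1)] Definable maps do not increase dimension. A definable subset of $\R^N$ of dimension less than $N$ has measure zero.
\item[(D2)] In a definable family, the set $B_i$ of base points whose fiber has dimension $i$ is definable. If $B_i$ is nonempty, the part of the family over it has dimension $\dim B_i+i$.
\item[(D3)] A nonempty definable set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z=\dim\overline Z$.
\end{enumerate}

Let $c\in\R^N$ list the coefficients of $(p,q)$. Prescribing a value, a difference of values or a directional derivative of a component of $(g,h)$ is an affine equation in $c$.

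\begin{lemma}\label{count}
Let $Z$ be definable. Assign to each $\zeta\in Z$, definably, a system of $E$ linearly independent affine equations in $c$. If $E>\dim Z$, almost every $c$ solves none of these systems.
\end{lemma}
\pf By (D2), the solutions $(\zeta,c)$ form a set of dimension at most $\dim Z+N-E<N$. Project it to $\R^N$ and use (D1).\fin

We call $\zeta$ a \emph{record} and $E-\dim Z$ its \emph{excess}. Each family of records below is specified by discrete data on an interval of bounded length, such as the modes, the sets $S_k$ and the coincidences among points. There are finitely many such families, and they do not depend on $c$. Each is restricted to the definable part on which the stated distinctness and independence conditions hold. We fix $c$ outside all the resulting null sets. \emph{The system $(g,h)$ then satisfies the equations of no record with positive excess.}

Independence will follow from one interpolation fact.
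\begin{enumerate}
\item[(I)] At any $P\le8n$ distinct points, the values and gradients of a polynomial of degree at most $16n$ can be prescribed freely.
\end{enumerate}
Indeed, for each point there is a product of $P-1$ affine functions that equals $1$ there and $0$ at the other points. Multiply its square by a suitable affine function and sum over the points.

Finally, let $\xi$ be a unit vector with $x-x'=\|x-x'\|\xi$. The \emph{secant functional} of $(x,x',\xi)$ is
\[
\lambda\varphi=\int_0^1D\varphi\big(x'+t(x-x')\big)\xi\,dt=
\begin{cases}\dfrac{\varphi(x)-\varphi(x')}{\|x-x'\|},&x\ne x',\\[2mm] D\varphi(x)\xi,&x=x'.\end{cases}
\]
The first expression is jointly continuous in $(x,x',\xi)$ and $\varphi\in C^1(X)$. The second is definable when $\varphi$ is analytic. In both cases $\lambda$ is linearly independent of evaluation at $x$.

\subsection{Proof of Theorem~\ref{th:main}}\label{pf:main}
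The proof consists of three claims. The first excludes trajectories that stay apart. The second limits how fast close trajectories can separate. The third excludes trajectories that stay infinitesimally apart.

\medskip\noindent\textbf{Claim 1.} \emph{If $\mu\ge2a+1$, no $0$-pair has $x_k\ne x_k'$ for all $k\in[1,4n]$.}

\pf Suppose that such a pair exists, and fix $t\in[1,4n]$. Let $P$ be the number of distinct points among $x_k,x_k'$, $k\le t$. Let $P_0\le2$ be the number of those that do not appear before time $t$. For each of the other $P-P_0$ points, choose one transition that leaves it before time $t$. Record the $P$ points and the signals of the chosen transitions. The dimension is at most $nP+aP$. By (I), the transitions give $n(P-P_0)$ independent equations on $g$.

Join $x_k$ to $x_k'$ for each $k\le t$. The resulting graph has no isolated vertex, so a spanning forest has at least $P/2$ edges. Each edge of the forest gives $\mu$ equations $h_s(x_k)=h_s(x_k')$. These are independent, because the edges used for any one sensor form a forest. The excess is at least
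\[
n(P-P_0)+\mu P/2-nP-aP\ge P/2-nP_0.
\]
Hence $P\le2nP_0\le4n$. In particular $P_0\ge1$, so every time $t$ brings a new point. Since $P=2$ at $t=1$, we get $P\ge4n+1$ at $t=4n$, a contradiction.\fin

This proves part (b). From now on $\mu\ge2r+1$, and hence $\mu\ge2a+1$. Write $\Delta=\Delta^*$ and note that $\Delta\le n$.

\medskip\noindent\textbf{Claim 2.} \emph{There are a $C^1$ neighborhood of $(g,h)$ and a constant $C_1$ such that, for all systems in the neighborhood, every $\eta$-pair on $[0,\Delta+1]$ satisfies}
\begin{equation}\label{step}
\rho_1\le C_1(\rho_0+\eta).
\end{equation}

\pf Otherwise there is a sequence of systems converging to $(g,h)$ in $C^1$, with pairs that violate~\eqref{step} for constants tending to infinity. We suppress the sequence index. After enlarging $\eta$, we have
\[
0<\eta\to0,\qquad\rho_0\le\eta,\qquad\rho_1/\eta\to\infty.
\]
Pass to a subsequence on which the modes and the sets $S_k$ are constant, the states and signals converge, and each $\rho_k/\eta$ converges in $[0,\infty]$. Bars denote limits.

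Call a time $k$ \emph{split} if $\rho_k/\eta\to\infty$. At split times we may assume that $\xi_k=(x_k-x_k')/\rho_k$ converges. Let $\lambda_k$ be the secant functional of $(\bar x_k,\bar x_k',\bar\xi_k)$. For split $k\le\Delta$, put
\[
\omega_k=\frac{x_{k+1}-x_{k+1}'-f_{j_k}(x_k,d_k)+f_{j_k'}(x_k',d_k')}{\rho_k}.
\]
The numerator is the difference of the drifts at $x_k$ and $x_k'$, up to $O(\eta)$. Passing to the limit gives
\begin{align}
g(\bar x_k)&=\bar x_{k+1}-f_{j_k}(\bar x_k,\bar d_k),\label{eA}\\
\lambda_kg&=\bar\omega_k&&(k\text{ split}),\label{eB}\\
\lambda_kh_s&=0&&(k\text{ split},\ s\in S_k).\label{eC}
\end{align}
Equation~\eqref{eA} also holds for the primed trajectory.

In the records, we replace $x_1'$ by
\begin{equation}\label{fork}
x_1-f_{j_0}(x_0,d_0)+f_{j_0'}(x_0,d_0'),
\end{equation}
and compute $\rho_1,\xi_1,\omega_1$ from this point. It differs from $x_1'$ by $O(\eta)$, so it lies in a slightly larger box on which the channel is analytic. Since time $1$ is split, none of the limits changes.

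Let $Y_k=\{\bar x_k,\bar x_k'\}$. Let $\ell\in[0,\Delta+1]$ be the largest integer such that the times $1,\dots,\ell$ are split and $Y_0,\dots,Y_\ell$ are pairwise disjoint. For an additive channel, omit $Y_0$ from this condition, so that $\ell\ge1$. For $\ell\ge1$, we form a basic record as follows.

\emph{Non-additive channel.} Take as free variables $x_0$, $x_1$, the pairs $(x_k,x_k')$ for $2\le k\le\ell$, and $(d_k,d_k')$ for $0\le k<\ell$. Append the point~\eqref{fork}, the directions $\xi_1,\dots,\xi_\ell$ and the vectors $\omega_1,\dots,\omega_{\ell-1}$. These are definable functions of the free variables. By (D1) and (D3), the limit record lies in a definable set of dimension at most $(2n+2a)\ell$. Use~\eqref{eA} for $0\le k<\ell$, \eqref{eB} for $1\le k<\ell$, and~\eqref{eC} for $1\le k\le\ell$. These $2n\ell-n+\mu\ell$ equations are independent, by (I) and the disjointness of the $Y_k$.

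\emph{Additive channel.} Omit $x_0,d_0,d_0'$ and equation~\eqref{eA} for $k=0$. The difference between $x_1$ and~\eqref{fork} lies in the range of $[G_{j_0}\ G_{j_0'}]$, and we take it as a free variable. The dimension is now at most $n+r+(2n+2a)(\ell-1)$, and there are $2n(\ell-1)+\mu\ell$ independent equations.

For both kinds of channel, the excess of the basic record is at least
\[
E_\ell=(\mu-2a)\ell-(n+r-2a).
\]
By the maximality of $\ell$, one of four cases occurs.

\emph{Case 1: $\ell=\Delta+1$.} Then $E_\ell>0$ by~\eqref{delay}.

\emph{Case 2: $1\le\ell\le\Delta$ and time $\ell+1$ is not split.} Then $\rho_{\ell+1}/\rho_\ell\to0$, so $\bar\omega_\ell$ is the limit of
\[
\big(f_{j_\ell'}(x_\ell',d_\ell')-f_{j_\ell}(x_\ell,d_\ell)\big)/\rho_\ell.
\]
Append this vector to the record before taking the limit. The dimension grows by at most $r$: the vector depends on $2a$ new variables, and for an additive channel it lies in a fixed subspace of dimension at most $r$. Equation~\eqref{eB} for $k=\ell$ adds $n$ equations. They are independent of the others, since no previous equation constrains $g$ at $Y_\ell$. The excess is at least
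\begin{equation}\label{key}
E_\ell+n-r=(\mu-2a)(\ell-1)+\mu-2r>0.
\end{equation}

\emph{Case 3: $1\le\ell\le\Delta$ and $Y_{\ell+1}$ contains a point of the record.} Suppose that this point is $\bar x_{\ell+1}$. Append $\bar d_\ell$, which adds $a\le r$ dimensions. Equation~\eqref{eA} for $k=\ell$ now involves only recorded quantities, and adds $n$ independent equations. Thus~\eqref{key} applies again. If the point is $\bar x'_{\ell+1}$, use $\bar d_\ell'$ and the primed equation.

\emph{Case 4: $\ell=0$.} Then $\bar x_0\in Y_1$. Record $(x_0,d_0,d_0',\xi_1)$. By~\eqref{fork}, $\xi_1$ is a definable function of the first three entries, so the limit lies in a set of dimension at most $n+2a$. The limit record determines $\bar x_1$ and $\bar x_1'$, because one of them is $\bar x_0$ and~\eqref{fork} gives their difference. Equation~\eqref{eA} for $k=0$ and equation~\eqref{eC} for $k=1$ give excess at least $\mu-2a>0$.

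Each case contradicts the choice of $c$.\fin

We next describe the limits of pairs whose distance tends to zero. For $j,j'\in\M$, consider the set of $(x,d,d',\kappa,\rho)\in X\times\D^2\times\R^n\times(0,\infty)$ with
\[
\rho\kappa=f_j(x,d)-f_{j'}(x,d').
\]
It has dimension $n+2a+1$. Let $\Xi$ consist of the $(x,d,d',\kappa)$ for which $(x,d,d',\kappa,0)$ is in the closure of one of these sets. By (D3), $\dim\Xi\le n+2a$. Write $\Xi_x$ for the fiber over $x$, and put
\[
\chi(x)=\max\{0,\dim\Xi_x-2a\}.
\]
By (D2), the set $\{x:\chi(x)=i\}$ has dimension at most $n-i$. For an additive channel, $\Xi_x$ does not depend on $x$, so $\chi=0$.

A \emph{tangent chain of length $T$} consists of points $x_0,\dots,x_T\in X$ and unit vectors $\xi_0,\dots,\xi_T$ with the following property. For each $k<T$, there are modes $j_k,j_k'$, a triple $(d_k,d_k',\kappa_k)\in\Xi_{x_k}$, a number $\theta_k\ge0$ and a set $S_k$ of $\mu$ sensors such that
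\begin{align}
g(x_k)&=x_{k+1}-f_{j_k}(x_k,d_k),\label{tA}\\
Dg(x_k)\xi_k&=\theta_k\xi_{k+1}-\kappa_k-D_xf_{j_k'}(x_k,d_k')\xi_k,\label{tB}\\
Dh_s(x_k)\xi_k&=0\qquad(s\in S_k).\label{tC}
\end{align}

\noindent\textbf{Claim 3.} \emph{There is no tangent chain of length $T=3n$.}

\pf Suppose that one exists. Put $a_0=0$ for an additive channel and $a_0=a$ otherwise. In both cases,
\begin{equation}\label{slack}
\mu\ge2a+a_0+1.
\end{equation}
We first show that
\begin{equation}\label{chi}
\sum_{k=0}^{T-1}\chi(x_k)\le n+a_0T,\qquad\sum_{k=i}^{t-1}\chi(x_k)\le a_0(t-i)\quad\text{if }x_i=x_t.
\end{equation}
Only non-additive channels need an argument. Consider a simple cycle of $\ell$ transitions of the form~\eqref{tA}. Its points and signals range over a set of dimension at most $n\ell-\sum\chi+a\ell$, where the sum is over the points. They give $n\ell$ independent equations, so $\sum\chi\le a\ell$. The same count for a simple path with $\ell$ points gives $\sum\chi\le n+a(\ell-1)$. A closed walk decomposes into simple cycles, and any walk decomposes into simple cycles and one simple path. This proves~\eqref{chi}.

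Let $\lambda_k$ be the functional $\varphi\mapsto D\varphi(x_k)\xi_k$ on polynomials of degree at most $16n$.

\emph{Case 1: $\lambda_0,\dots,\lambda_{T-1}$ are independent.} Let $P$ be the number of distinct points among $x_0,\dots,x_{T-1}$. Record these points, the point $x_T$, the triples, the directions and the numbers $\theta_k$. By (D2) and~\eqref{chi}, the dimension is at most
\[
nP+n+\big[(2a+a_0)T+n\big]+(n-1)(T+1)+T.
\]
Use~\eqref{tA} once for each of the $P$ points, and~\eqref{tB}--\eqref{tC} for every $k<T$. By (I) and the hypothesis of this case, these $nP+nT+\mu T$ equations are independent. By~\eqref{slack}, the excess is at least $T-3n+1=1$.

\emph{Case 2: they are dependent.} Choose a minimal interval $[i,t]\subset[0,T-1]$ on which they are dependent, and put $\ell=t-i\ge1$. By minimality, every nontrivial relation on this interval involves both $\lambda_i$ and $\lambda_t$. By (I), the terms of a relation that are located at the point $x_t$ form a relation by themselves. Hence $x_i=x_t$, and $\xi_t$ is in the span of $\xi_i,\dots,\xi_{t-1}$.

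Let $P$ be the number of distinct points among $x_i,\dots,x_{t-1}$. Record these points, the triples and directions for $i\le k<t$, and the numbers $\theta_i,\dots,\theta_{t-2}$. Record also $\ell$ coefficients that express $\theta_{t-1}\xi_t$ in terms of $\xi_i,\dots,\xi_{t-1}$. By~\eqref{chi}, the dimension is at most
\[
nP+(2a+a_0)\ell+(n-1)\ell+(\ell-1)+\ell.
\]
The functionals $\lambda_i,\dots,\lambda_{t-1}$ are independent. As in Case 1, we obtain $nP+n\ell+\mu\ell$ independent equations. The excess is at least $(\mu-2a-a_0-1)\ell+1\ge1$.

Both cases contradict the choice of $c$.\fin

We now prove part (a). Suppose that it fails. Then there are systems converging to $(g,h)$ in $C^1$, and $\eta$-pairs for them on $[-7n,\Delta]$, with $0<\eta\to0$ and $\rho_0/\eta\to\infty$. Claim 2 gives
\[
\rho_{k+1}\le C_1(\rho_k+\eta),\qquad-7n\le k<0.
\]
Going backward from time $0$, we see that $\rho_k/\eta\to\infty$ and that $\rho_{k+1}/\rho_k$ is bounded for these $k$.

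Pass to a subsequence as in Claim 2. The limit is a $0$-pair for $(g,h)$. By Claim 1, $\rho_k\to0$ for some $k\in[-7n,-3n-1]$. The bounded ratios then give $\rho_k\to0$ throughout $[-3n,0]$. For $-3n\le k<0$, subtract the two state equations and divide by $\rho_k$:
\[
\frac{\rho_{k+1}}{\rho_k}\xi_{k+1}=Dg(\bar x_k)\bar\xi_k+D_xf_{j_k'}(\bar x_k,\bar d_k')\bar\xi_k+\frac{f_{j_k}(x_k,d_k)-f_{j_k'}(x_k,d_k')}{\rho_k}+o(1).
\]
The last quotient is bounded because all the other terms are. Along a further subsequence it converges to some $\kappa_k$, and $\rho_{k+1}/\rho_k$ converges to some $\theta_k$. By the definition of $\Xi$, we have $(\bar d_k,\bar d_k',\kappa_k)\in\Xi_{\bar x_k}$. Dividing the sensor inequalities by $\rho_k$ gives~\eqref{tC}. The limit is therefore a tangent chain of length $3n$, contrary to Claim 3. This proves (a).

Finally, polynomials are dense in $C^\nu(X,\R^{n+m})$, and admissible coefficient vectors $c$ exist arbitrarily close to $0$. The union of the neighborhoods in (a) is thus open and dense.\fin

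\subsection{Proof of Theorem~\ref{th:est}}\label{pf:est}
The true trajectory is feasible and has $J\le\eta_k$. Hence the minimizer also has $J\le\eta_k$. At each time, each of the two sequences fits at least $m-b$ sensors within $\eta_k$. They therefore form a $2\eta_k$-pair on $I_k$.

Resilience gives $\|z_i-x_i\|\le2C\eta_k$ for $i=k-1$ and $i=k$. This bounds the first term of $\mathcal E_k$. The second is bounded because $\hat e_k-e_k=h(x_k)-h(z_k)+v_k$. For the third, subtract the two state equations at time $k-1$ and use that $g$ and the $f_j$ are Lipschitz. The probability bound follows from Markov's inequality and $\mathbb E\eta_k^2\le2(L+\Delta+2)\sigma^2$.\fin

\subsection{Proof of Theorem~\ref{th:sharp}}\label{pf:sharp}
In this proof, let $\mu=\max\{m-2b,0\}$. It suffices to match the first $\mu$ sensors. Indeed, divide the others into two groups of size at most $b$. On the first trajectory, the attacker overwrites the first group with the readings of the second trajectory. On the second trajectory, it overwrites the second group with the readings of the first. We write $h$ for the first $\mu$ components.

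We prescribe the values and Jacobians of $g$ and $h$ at finitely many distinct interior points of $X$, which a smooth system can realize. All prescribed values of $h$ are zero. The required trajectories will correspond to a zero of a finite-dimensional map whose derivative is onto. Such a zero persists, arbitrarily nearby, under uniformly small changes of $(g,h)$. To see this, restrict the map to an affine subspace on which its derivative is invertible and use the Brouwer degree. It remains to construct these zeros.

\emph{The separation.} For (a) and (b), choose $j,j'$ such that the range $H$ of $[G_j\ G_{j'}]$ has dimension $r$ and $G_j\ne0$. Take a small $d_0$ with $G_jd_0\ne0$, and take $d_0'=0$. Prescribe $g(x_0)$ so that $x_0$ and
\[
x_1=g(x_0)+G_jd_0,\qquad x_1'=g(x_0)+G_{j'}d_0'
\]
are distinct interior points, and set $Dg(x_0)=I$. As $(x_0,d_0,d_0')$ varies, the first-order variation of $(x_1,x_1')$ ranges over
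\[
W_1=\{(u,u')\in\R^{2n}:u-u'\in H\},\qquad\dim W_1=n+r.
\]

\emph{The return.} Choose $n$ further points $z_1,\dots,z_n$, with $g(z_i)=z_{i+1}$ for $i<n$ and $g(z_n)=x_0$. Let $B$ be a nonzero column of $G_j$, and choose $A$ such that $(A,B)$ is controllable. Set $Dg(z_i)=A$, and apply the attack $t_iB$ at $z_i$, with nominal value $t_i=0$. The derivative of the final state with respect to $(t_1,\dots,t_n)$ is the invertible matrix $[A^{n-1}B,\dots,B]$. In (a) and (b), the first trajectory is led to $z_1$, and we add the $n$ equations that make it return to $x_0$. The $t_i$ occur in no other equation, so this addition preserves surjectivity.

\emph{Part (a).} Set $g(x_1)=g(x_1')=z_1$, with nominal signals $d_1=d_1'=0$. The equations are
\[
g(x_1)+G_jd_1=g(x_1')+G_{j'}d_1',\qquad h(x_1)=h(x_1').
\]
Variations of $(d_1,d_1')$ cover $H$ in the first equation. Modulo $H$, there remain $n-r+\mu\le n+r$ scalar equations. The Jacobians at $x_1$ and $x_1'$ are free, so the derivative of these equations can be any linear map on $W_1$. Choose it onto. With the return, we obtain two trajectories of period $n+2$ that differ only at time $1$ of each period.

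\emph{Part (b).} Write $\Delta=\Delta^*$. Choose further distinct points $x_k,x_k'$ for $2\le k\le\Delta$. For $1\le k<\Delta$, set $g(x_k)=x_{k+1}$, $g(x_k')=x'_{k+1}$ and $Dg(x_k)=Dg(x_k')=I$. At these times both trajectories use a mode whose range $U$ has dimension $a$, with separate signals of nominal value zero. Set $g(x_\Delta)=z_1$. The equations are $h(x_k)=h(x_k')$ for $1\le k\le\Delta$.

Let $W_k$ be the space of variations of $(x_k,x_k')$ allowed by the linearized equations before time $k$. We choose the Jacobians of $h$ inductively so that
\[
\dim W_k=n+r-(k-1)(\mu-2a).
\]
By~\eqref{delay}, this number is at least $\mu$ for $k\le\Delta$. Since $\dim(U\times U)=2a\le\mu$, there is a subspace $K_k$ of codimension $\mu$ in $W_k$ that meets $U\times U$ only at $0$. Choose $Dh(x_k)$ and $Dh(x_k')$ so that the linearized equation at time $k$ maps $W_k$ onto $\R^\mu$ with kernel $K_k$. For $k<\Delta$, the space $W_{k+1}=K_k\oplus(U\times U)$ has the required dimension.

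Each group of linearized equations is onto on the kernel of the earlier ones, so the whole derivative is onto. The return makes the first trajectory periodic, which supplies an infinite past. The second trajectory follows it for $k\le0$.

\emph{Part (c).} Choose a mode with $\rank G_j=a$. Make two distinct points $x,x'$ fixed points of $g$, with $Dg=0$ at both. The equations are
\[
x=g(x)+G_jd,\qquad x'=g(x')+G_jd',\qquad h(x)=h(x'),
\]
with nominal signals $d=d'=0$. The derivative of the first two is onto. On its kernel, the variation of $(x,x')$ ranges over a space of dimension $2a\ge\mu$. Choose $Dh(x)$ and $Dh(x')$ so that the third is onto on this space.\fin

\subsection{Proof of Corollary~\ref{cor}}\label{pf:cor}
Assume the two inequalities. Let $O_i$ be the set of systems for which every $0$-pair on $[-7n,\Delta]$ has $\rho_0<1/i$. Its complement is closed, since $X$ and $\D$ are compact and limits of $0$-pairs are $0$-pairs. To see that $O_i$ is dense, approximate the $F_j$ and $h$ by polynomials $f_j$ and $h^\circ$, and apply Theorem~\ref{th:main} with $g^\circ=0$. The set $\bigcap_iO_i$ is thus residual, and its members are reconstructible.

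Now suppose that the conditions fail. Since $n\ge2a$, there is an additive channel with two modes and $r=2a$. Apply the construction in part (a) or (b) of Section~\ref{pf:sharp} to it. That construction evaluates the dynamics near finitely many points $(x,d)$. These points are distinct, because the states are distinct and $d_0\ne d_0'$. A single smooth map $F$ can therefore agree, near each of them, with the map $g(x)+G_jd$ used there. Put $F_j=F$ for all $j\in\M$. The zero found in Section~\ref{pf:sharp} persists under uniformly small changes of $(F,h)$. Hence no nearby system is reconstructible with delay $\Delta$.\fin

\section{Conclusion}
For discrete-time systems on a compact box, with bounded attacks through analytic channels, $4a+2b+1$ sensors generically guarantee estimation with a fixed delay and an error linear in the noise. This bound holds for any finite set of hidden modes and arbitrary switching. For additive channels with $a\ge1$, the exact generic count is $2r+2b+1$ and the exact delay is~\eqref{delay}. It remains open to obtain the corresponding count for perturbations of a sampled vector field or of a prescribed network structure, and to solve the estimation problem efficiently.

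\end{document}
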